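# Facility and Customer Coefficients in Facets of the Connected Facility Location Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which linear expressions in the opening and assignment variables can be completed, by terms in the tree variables, to a facet of the connected facility location polytope. We work with complete graphs, $n\ge3$ facilities and at least three customers. We give a necessary and sufficient condition for a completion to exist for some number of intermediate nodes, and show that polynomially many such nodes then suffice. A facet involves at most $2^n-n-2$ customers, and this bound is attained with $O(n)$ intermediate nodes whenever there are enough customers. For the uncapacitated facility location polytope we prove the bound $\binom{n+1}{\lceil n/2\rceil}-n$. Explicit facets attain it for every $n\ge7$, again given enough customers.

*Keywords:* Facets, facility location, Steiner trees, Boolean circuits, Sperner theory

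## 1. Introduction

An instance of the *connected facility location problem* (ConFL) has a set $I$ of $n$ facilities, a set $J$ of $m$ customers and a set $K$ of intermediate nodes. A solution opens some facilities, serves every customer from an open one, and joins the open facilities by a tree. The tree may pass through closed facilities and intermediate nodes. Without the tree one obtains the *uncapacitated facility location problem* (UFL).

Leitner, Ljubić, Salazar-González and Sinnl [11] studied the ConFL polytope. Besides facets that come from spanning trees and from UFL, they found the aGSEC and partition inequalities, which mix the two structures. Call the terms in the opening and assignment variables the *location part* of an inequality. In every facet of [11], the location part involves at most one customer, or it selects its customers through an injective mapping from $I$ to $J$. Thus none involves more than $n$ customers. This suggests two questions. Which location parts can a facet have, and how many customers can they involve?

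We answer both in the setting of [11], where the graphs are complete and $n,m\ge3$, provided that $K$ is large enough.

- A nonzero integer expression is the location part of a facet for some $K$ in exactly two cases. Either it defines a facet of the UFL polytope, or its *locally* optimal solutions affinely span that polytope and each facility is dispensable in some subinstance. A set $K$ of polynomial size then suffices (Theorem 3).
- For the assignment coefficients alone, the answer is a simple condition on their level sets (Theorems 1 and 4).
- A facet involves at most $2^n-n-2$ customers. The bound is attained when that many customers exist and $|K|\ge Cn$, for an absolute constant $C$ (Theorem 5).
- A facet of the UFL polytope involves at most $\binom{n+1}{\lceil n/2\rceil}-n$ customers. The bound is attained when that many customers exist and $n\ge7$ (Theorems 6 and 8).

The UFL polytope has a long literature (see, e.g., [2, 3, 4, 6, 7]). Cornuéjols and Thizy [4] gave facets with one customer for each facility subset of a fixed size, hence with up to $\binom{n}{\lfloor n/2\rfloor}$ customers. Our maximum is asymptotically twice this number. Cho, Johnson, Padberg and Rao [2] derived necessary conditions on facets and described all facets for three facilities (see also [10]). We know of no earlier sharp bound for general $n$, for either polytope.

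The proofs borrow several ideas. The polynomial form of a UFL objective goes back to Hammer [8], and our UFL bound rests on a theorem of Erdős [5]. Encoding one combinatorial problem as a face of another polytope is a standard technique (see, e.g., [1]). To control the affine functions on such a face, we use the random masking of circuits from cryptography [9, 13].

Section 2 fixes the notation, and Section 3 derives necessary conditions. Section 4 builds the faces with which Section 5 proves these conditions sufficient. Section 6 treats the UFL polytope.

## 2. Notation

Throughout, $n,m\ge3$, every facility can serve every customer, and $E$ is the edge set of the complete graph on $S=I\cup K$. The binary variables $x_e$ and $y_s$ indicate the edges and nodes of the tree. The variable $z_i$ indicates that facility $i$ is open, and $a_{ij}$ that it serves customer $j$. We abbreviate sums as in $z(A)=\sum_{i\in A}z_i$ and $a_j(A)=\sum_{i\in A}a_{ij}$. The symbol $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise.

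A *plan* is a binary vector $(z,a)$ satisfying

$$a_j(I)=1\qquad \forall j\in J,\tag{1}$$

$$a_{ij}\le z_i\qquad\forall i\in I,\ j\in J.\tag{2}$$

Its *closed set* is $X=\{i:z_i=0\}\subsetneq I$. A *solution* consists of a plan and the incidence vector $(x,y)$ of a tree in $(S,E)$ such that

$$z_i\le y_i\qquad\forall i\in I.\tag{3}$$

Every solution satisfies

$$x(E)=y(S)-1.\tag{4}$$

Let $\mathcal U$ and $\mathcal P$ be the convex hulls of the plans and of the solutions. A tree containing $I$ can be combined with every plan, so $\mathcal U$ is the projection of $\mathcal P$.

**Lemma 1** ([4], [11, Corollary 1]). *The affine hull of $\mathcal U$ is given by (1), and that of $\mathcal P$ by (1) and (4). The inequalities (2) and $z_i\le1$ induce facets of $\mathcal U$.*

**Lemma 2** ([12]). *A nonempty proper face induced by a valid inequality is a facet if and only if every affine function vanishing on the face agrees, on the polytope, with a multiple of the slack of the inequality.*

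A *location form* is a linear function $\pi(z,a)=\gamma z+\delta a$ with $\min_i\delta_{ij}=0$ for every $j$. By Lemma 1, each linear function of $(z,a)$ agrees on $\mathcal U$, up to an additive constant, with exactly one location form. Hence every inequality for $\mathcal P$ can be written as

$$\alpha x+\beta y+\pi(z,a)\ge\lambda\tag{5}$$

with a location form $\pi$, its *location part*. The location part of a facet is unique up to a positive factor. The facet *involves* customer $j$ if column $j$ of $\delta$ is nonzero. We use the same terms for $\mathcal U$.

Fix a location form $\pi$. For $\emptyset\ne Y\subseteq I$, let $\phi(Y)$ be the minimum of $\pi$ over the plans whose open facilities lie in $Y$. The minimizers are called *optimal for $Y$*. A plan is *drop-optimal* if it is optimal for its own set of open facilities. In other words, closing facilities and reassigning customers cannot improve it. A plan that is optimal for some $Y$ is drop-optimal. A drop-optimal plan is *greedy*, meaning that each customer $j$ uses an open facility with least $\delta_{ij}$.

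Let $0=t_0<t_1<\dots<t_\ell$ be the distinct entries in column $j$ of $\delta$. The *level sets* of $j$ are $A_l=\{i:\delta_{ij}<t_l\}$ for $1\le l\le\ell$. They form a chain of nonempty proper subsets of $I$, and

$$\sum_{i\in I}\delta_{ij}a_{ij}=\sum_{l=1}^{\ell}(t_l-t_{l-1})\,a_j(I\setminus A_l).\tag{6}$$

A greedy plan with closed set $X$ satisfies

$$a_j(I\setminus A)=[A\subseteq X]\qquad\text{for every level set $A$ of $j$.}\tag{7}$$

## 3. Necessary conditions

Suppose that (5) is valid and holds with equality at a solution whose tree has facility set $Y$. Then the plan of that solution is optimal for $Y$, since a better plan on the same tree would violate (5). Both results of this section follow from this observation.

Call $\delta$ *admissible* if every level set has at least two elements and no two customers have a common level set. In that case, $\mathcal W$ denotes the family of all level sets, and $j(A)$ denotes the customer with level set $A\in\mathcal W$.

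**Theorem 1.** *For every facet of $\mathcal P$ or $\mathcal U$ that is not induced by an inequality (2), the matrix $\delta$ is admissible.*

*Proof.* All plans occurring in the facet are greedy. If $\{i\}$ is a level set of $j$, then (7) gives $a_{ij}=z_i$ on the facet, so the facet is induced by (2).

If $A$ is a level set of two customers $j$ and $j'$, then $a_j(A)-a_{j'}(A)$ vanishes on the facet. By Lemma 2, this function cannot take both signs on the polytope. But it takes the values $1$ and $-1$ when all facilities are open, because $\emptyset\neq A\ne I$. $\square$

A facility $i$ is *dispensable* if $\phi(Y\cup\{i\})=\phi(Y)$ for some nonempty $Y\subseteq I\setminus\{i\}$. We call a nonzero location form $\pi$

- *inherited* if $\pi\ge\phi(I)$ induces a facet of $\mathcal U$;
- *flexible* if every facility is dispensable and the drop-optimal plans have the same affine hull as $\mathcal U$.

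**Theorem 2.** *A nonzero location part of a facet of $\mathcal P$ is inherited or flexible.*

*Proof.* Let (5) induce a facet $\mathcal F$, and assume that $\pi\ne0$ is not flexible. There are two cases.

(a) Some facility $i$ is not dispensable. Then no solution in $\mathcal F$ has $y_i=1$ and $z_i=0$, since its plan would be optimal for both $Y$ and $Y\setminus\{i\}$. Thus $\mathcal F$ is induced by (3), and $\pi$ is a positive multiple of $-z_i$. It is inherited by Lemma 1.

(b) Some affine function $f(z,a)$ vanishes on all drop-optimal plans but not on all of $\mathcal U$. Then $f$ vanishes on $\mathcal F$. After scaling, $f$ agrees on $\mathcal P$ with the slack of (5). Fixing a spanning tree shows that $f-\pi$ is constant on $\mathcal U$. The minimum of $f$ on $\mathcal U$ is zero, so $f=\pi-\phi(I)$ there.

An affine function of $(z,a)$ that vanishes on the plans with $f=0$ also vanishes on $\mathcal F$. It is therefore a multiple of $f$ on $\mathcal U$. By Lemma 2, $\pi$ is inherited. $\square$

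## 4. Faces from Boolean circuits

For the converse we need a face on which a linear function of the tree computes a prescribed function $\psi$ of its facility set. At the same time, the tree variables must not make other nonlinear functions of that set available. We achieve this by computing $\psi$ with a circuit whose intermediate values are hidden by random bits.

Gates have one or two inputs, and a *wire* is an input of the circuit or the output of a gate. Let $b\ge1$ and $\psi:2^I\to\{0,\dots,2^b-1\}$. Assume that a circuit with $q$ gates computes the binary digits of $\psi(Y)$ from the bits $[i\in Y]$. Let $\Lambda$ be the real vector space of the functions

$$Y\longmapsto c_0+\sum_{i\in Y}c_i+c\,\psi(Y).\tag{8}$$

**Lemma 3.** *There is a circuit with $O(n+b+q)$ wires, whose inputs are the bits $[i\in Y]$ and a uniformly random bit string $\omega$, with the following properties.*

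*(a) A fixed real linear combination of the wire values equals $\psi(Y)$ for all $Y$ and $\omega$.*

*(b) For every gate $g$ and every value $\varepsilon$ of its input tuple, the probability that $g$ reads $\varepsilon$, as a function of $Y$, belongs to $\Lambda$.*

*Proof.* We first hide the result of the computation. Let $R$ be a uniformly random $b$-bit integer, and append an adder that computes

$$R+\psi(Y)=R'+2^b\kappa,\qquad 0\le R'<2^b,\quad\kappa\in\{0,1\}.\tag{9}$$

Call this circuit $\Gamma$. Its *outputs* are $\kappa$ and the bits of $R$ and $R'$. Both $R$ and $R'$ are uniform, and $\Pr(\kappa=1)=\psi(Y)/2^b$. So the probability that an output takes a given value belongs to $\Lambda$. At the cost of a constant factor, we may assume that $\Gamma$ has only AND and NOT gates. By inserting double negations, we may also assume that each AND gate reads two different wires.

We now build the required circuit. For every wire $v$ of $\Gamma$ it has a new random input $r_v$ and a wire carrying $\hat v=v\oplus r_v$. The string $\omega$ consists of $R$ and all the $r_v$. The gates are as follows.

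1. If $v$ is an input of $\Gamma$, one XOR gate computes $\hat v$ from $v$ and $r_v$.

2. If $v=\neg v_1$, compute the terms $(\tau_1,\tau_2)=(\neg\hat v_1,\ r_{v_1})$. If $v=v_1\wedge v_2$, compute the terms
$$(\tau_1,\dots,\tau_4)=(\hat v_1\wedge\hat v_2,\ \ \hat v_1\wedge r_{v_2},\ \ r_{v_1}\wedge\hat v_2,\ \ r_{v_1}\wedge r_{v_2}).$$
In both cases $v$ is the sum of the terms modulo 2. Obtain $\hat v$ by starting from $r_v$ and adding one term at a time with XOR gates. For AND, this is the masked gate of [13].

3. If $v$ is an output of $\Gamma$, one XOR gate recovers $v$ from $\hat v$ and $r_v$.

Property (a) follows from (9) and item 3.

For (b), a gate in item 1 reads $(\varepsilon_1,\varepsilon_2)$ with probability $\frac12\Pr(v=\varepsilon_1)$. A gate in item 3 reads it with probability $\frac12\Pr(v=\varepsilon_1\oplus\varepsilon_2)$. Both functions belong to $\Lambda$.

For item 2, fix $Y$ and $R$, which fixes all wires of $\Gamma$. A NOT gate then reads a uniform bit. An AND gate reads two independent uniform bits, since $v_1$ and $v_2$ have different masks. In particular, the distribution of each term is independent of $Y$. An XOR gate reads a partial sum and a term. No term depends on $r_v$, so the partial sum is uniform and independent of that term. Hence all probabilities in item 2 are constants. $\square$

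**Lemma 4.** *There is an absolute constant $C_0$ such that the following holds if $|K|\ge C_0(n+b+q)$. There are trees $T(Y,\omega)$ with facility set $Y$, and a linear function $L(y)$, such that:*

*(a) the solutions whose tree is some $T(Y,\omega)$ are the vertices of a face $\mathcal G$ of $\mathcal P$;*

*(b) $L$ takes the value $\psi(Y)$ on $T(Y,\omega)$;*

*(c) for all $\alpha$ and $\beta$, the average over $\omega$ of $\alpha x+\beta y$ on $T(Y,\omega)$, as a function of $Y$, belongs to $\Lambda$.*

*Proof.* Take the circuit of Lemma 3. Introduce *state nodes* $\langle v,0\rangle$ and $\langle v,1\rangle$ for each wire $v$, and $\langle g,\varepsilon\rangle$ for each gate $g$ and each value $\varepsilon$ of its input tuple. Form the following *groups* of state nodes:

- the two nodes of each wire;
- all nodes of each gate;
- for each gate $g$ and each wire $v$ entering or leaving it, the node $\langle v,0\rangle$ together with all $\langle g,\varepsilon\rangle$ for which $\varepsilon$ gives $v$ the value $1$.

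Consider a set of state nodes that meets every group exactly once. The first two kinds of groups select a value for each wire and an input tuple for each gate. The third kind says that these selections agree. Such sets therefore correspond exactly to the runs of the circuit, that is, to the pairs $(Y,\omega)$.

Add a root $o$, and a *check node* for each group. If $v$ is the input wire $[i\in Y]$, identify $\langle v,1\rangle$ with facility $i$. Take all other nodes from $K$. Define $\mathcal G$ by the equations

- $y_o=1$, and $y_t=1$ for every check node $t$;
- $x_{\{o,s\}}=y_s$ for every state node $s$;
- $x_{\{t,s\}}=y_s$ for every check node $t$ and every $s$ in its group;
- $x_e=0$ for all other edges.

The inequalities $y_s\le1$, $x_{\{s',s\}}\le y_s$ and $x_e\ge0$ are valid for $\mathcal P$, so $\mathcal G$ is a face.

A tree satisfying these equations contains a node of every group, since the check node $t$ needs a neighbor. It cannot contain two nodes $s,s'$ of that group, since $o,s,t,s'$ would form a cycle. Unused nodes of $K$ have no available edge and are absent. Conversely, each run determines exactly one such tree $T(Y,\omega)$: the selected state nodes are joined to the root, and the check nodes are leaves. This proves (a).

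The value of wire $v$ is $y_{\langle v,1\rangle}$, so (b) follows from Lemma 3(a).

On these trees, every coordinate of $(x,y)$ is constant or equals $y_s$ for a state node $s$. The average of $y_s$ belongs to $\Lambda$ for the nodes of a gate, by Lemma 3(b). This is immediate for the nodes of an input wire. For any other wire it follows by summing over the relevant nodes of the gate that produces it. This proves (c). $\square$

## 5. New facets

The first lemma passes from a face to a facet while keeping the location part.

**Lemma 5.** *Let $\pi\ne0$ be a location form and $\mathcal F$ a face of $\mathcal P$. Assume that:*

*(a) for some tree $T$ containing $I$, a solution with tree $T$ lies in $\mathcal F$ if and only if its plan is optimal for $I$;*

*(b) whenever a linear function $\alpha x+\beta y+\pi'(z,a)$ is constant on $\mathcal F$, there is a real $\mu$ such that $\pi'-\mu\pi$ is constant on $\mathcal U$.*

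*Then $\pi$ is the location part of a facet of $\mathcal P$.*

*Proof.* By Lemma 1, $\pi$ is not constant on $\mathcal U$. So there are solutions $\sigma_0\in\mathcal F$ and $\sigma_1\notin\mathcal F$, both with tree $T$, such that $\pi(\sigma_1)>\pi(\sigma_0)$. A proper face is the intersection of the facets containing it. Hence some facet contains $\mathcal F$ but not $\sigma_1$.

Let $\pi'$ be its location part, and take $\mu$ from (b). The slack at $\sigma_1$ equals $\mu(\pi(\sigma_1)-\pi(\sigma_0))$, so $\mu>0$. Now $\pi'$ and $\mu\pi$ are location forms that differ by a constant on $\mathcal U$, and thus $\pi'=\mu\pi$. $\square$

A *witness family* for $\pi$ is a family $\mathcal Y$ of nonempty subsets of $I$ with two properties:

- (W1) for every $i\in I$ there is a set $Y\not\ni i$ with $Y\in\mathcal Y$, $Y\cup\{i\}\in\mathcal Y$ and $\phi(Y)=\phi(Y\cup\{i\})$;
- (W2) the plans that are optimal for some member of $\mathcal Y$ have the same affine hull as $\mathcal U$.

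If $\pi$ is flexible, then all nonempty subsets of $I$ together form a witness family.

**Lemma 6.** *Let $\mathcal Y$ be a witness family for $\pi\neq0$, and let $\psi$, $b$ and $q$ be as in Section 4. Assume that $\psi(Y)\le\phi(Y)-\phi(I)$ for all nonempty $Y$, with equality for $Y\in\mathcal Y$. If $|K|\ge C_0(n+b+q)$, then $\pi$ is the location part of a facet of $\mathcal P$.*

*Proof.* Take $\mathcal G$ and $L$ from Lemma 4. The inequality

$$\pi(z,a)\ge\phi(I)+L(y)$$

is valid on $\mathcal G$, so it induces a face $\mathcal F$ of $\mathcal G$ and hence of $\mathcal P$. The assumptions force $\psi(I)=0$. Therefore any tree $T(I,\omega)$ satisfies condition (a) of Lemma 5.

For condition (b), suppose that $\alpha x+\beta y+\pi'(z,a)=\lambda$ on $\mathcal F$. Write the average in Lemma 4(c) in the form (8). Let $Y\in\mathcal Y$, and let $(z,a)$ be optimal for $Y$. For every $\omega$, this plan and the tree $T(Y,\omega)$ form a solution in $\mathcal F$. Averaging over $\omega$ and using $\psi(Y)=\pi(z,a)-\phi(I)$ gives

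$$c_0+\sum_{i\in Y}c_i+c\,\big(\pi(z,a)-\phi(I)\big)+\pi'(z,a)=\lambda.\tag{10}$$

For the two sets in (W1), a plan optimal for $Y$ is also optimal for $Y\cup\{i\}$. Subtracting the two equations (10) gives $c_i=0$, for every $i$. By (W2) and (10), $\pi'+c\pi$ is then constant on $\mathcal U$. Lemma 5 completes the proof. $\square$

### 5.1. Location parts

Since $\mathcal P$ is rational, it is enough to consider integer location forms.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\pi\ne0$ be an integer location form, and let $b$ be the number of binary digits of the sum of the absolute values of its coefficients. The following statements are equivalent:*

1. *$\pi$ is the location part of a facet of $\mathcal P$ for some $K$;*
2. *$\pi$ is the location part of a facet of $\mathcal P$ for every $K$ with $|K|\ge Cnm(n+b)$;*
3. *$\pi$ is inherited or flexible.*

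*Proof.* Statement 2 implies statement 1, which implies statement 3 by Theorem 2. We show that statement 3 implies statement 2.

Let $\pi$ be inherited. Fix a spanning tree $T$ of $(S,E)$. The solutions with tree $T$ and a plan optimal for $I$ are the vertices of a face of $\mathcal P$. This face satisfies condition (a) of Lemma 5 by definition. It satisfies condition (b) by Lemma 2 applied to $\mathcal U$. So every $K$ works.

Let $\pi$ be flexible. Choose $\dim\mathcal U+1$ affinely independent drop-optimal plans, and take their sets of open facilities. For each facility, add two sets showing that it is dispensable. This gives a witness family $\mathcal Y$ with $O(nm)$ members.

Put $\psi(Y)=\phi(Y)-\phi(I)$ for $Y\in\mathcal Y$, and $\psi(Y)=0$ otherwise. The values are integers between $0$ and $2^b-1$. A circuit with $O(nm(n+b))$ gates computes $\psi$ by comparing $Y$ with each member of $\mathcal Y$. Now apply Lemma 6. $\square$

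As an example, the partition inequalities of [11] have a location part proportional to

$$\pi=z(\hat I)+\sum_{i\in I\setminus\hat I}a_{ih(i)},$$

where $h:I\to J$ is injective. It is shown there that they can be facets only if $|I\setminus\hat I|\ge2$. No other choice of tree terms removes this restriction.

Indeed, if $|I\setminus\hat I|\le1$, then $\pi-1=\sum_{i\in\hat I}(z_i-a_{ij})$ on $\mathcal U$ for a suitable $j$. This function is nonnegative and vanishes on every plan with one open facility, so $\phi\equiv1$. All drop-optimal plans thus satisfy $\pi=1$, and $\pi$ is not flexible. It is not inherited either, because $\pi\ge1$ is a sum of at least two different facet inequalities.

### 5.2. Assignment coefficients

The next result shows that, apart from the facets (2), admissibility is the only restriction on the assignment coefficients when $K$ is large.

**Theorem 4.** *Let $\pi=\delta a$ be a nonzero integer location form with $\delta$ admissible. Then $\pi$ is flexible. Hence it is the location part of a facet of $\mathcal P$ whenever $|K|$ satisfies the bound of Theorem 3.*

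*Proof.* Every column of $\delta$ has at least two zeros, because the zeros of a nonzero column form its smallest level set. Thus $\phi(I\setminus\{i\})=\phi(I)=0$, and every facility is dispensable.

As there are no opening costs, all greedy plans are drop-optimal. Let $f$ be an affine function of $(z,a)$ that vanishes on them. If $\delta_{ij}=\delta_{i'j}$ for some $i\neq i'$, compare two greedy plans with open set $\{i,i'\}$ that differ only in the facility serving $j$. It follows that $a_{ij}$ and $a_{i'j}$ have the same coefficient in $f$. Using (1), we can therefore write

$$f=c_\emptyset+\sum_{i\in I}c_{\{i\}}(1-z_i)+\sum_{A\in\mathcal W}c_A\,a_{j(A)}(I\setminus A)\qquad\text{on }\mathcal U.\tag{11}$$

By admissibility, the index sets in (11) are distinct proper subsets of $I$. Every $X\subsetneq I$ is the closed set of a greedy plan, so (7) gives $\sum_{A\subseteq X}c_A=0$, where $A$ runs over these index sets. If some coefficient were nonzero, taking $X$ to be a minimal set with a nonzero coefficient would give a contradiction. Hence $f=0$ on $\mathcal U$. $\square$

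For a single customer with one level set $A$, admissibility says $2\le|A|\le n-1$. This is the range obtained for the aGSEC inequalities in [11, Theorem 7]. For $n=3$, the admissible matrices give exactly the expressions $\sum_i w_i a_{ih(i)}$ with $h$ injective and $w\ge0$. For larger $n$, injective mappings no longer suffice.

**Theorem 5.** *Every facet of $\mathcal P$ involves at most $2^n-n-2$ customers. There is an absolute constant $C$ such that some facet attains this bound whenever $m\ge2^n-n-2$ and $|K|\ge Cn$.*

*Proof.* An inequality (2) involves one customer. In any other facet, Theorem 1 gives each involved customer its own set $A$ with $2\le|A|\le n-1$. There are $2^n-n-2$ such sets.

Conversely, give each of these sets a different customer $j(A)$, and put

$$\pi=\sum_{A:\ 2\le|A|\le n-1}a_{j(A)}(I\setminus A).$$

This form is flexible by Theorem 4. With $u=n-|Y|$, equation (7) gives $\phi(Y)=2^u-u-1$, and in particular $\phi(I)=0$. Define $\psi(Y)$ by the same formula for all $Y\subseteq I$, and let $b=n$.

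A balanced tree of adders computes $u$ in binary with $O(\sum_{l\ge1} l\,n/2^l)=O(n)$ gates. A decoder then computes the digits of $2^u$ with $O(n)$ gates, and subtracting $u+1$ takes $O(n)$ more. Apply Lemma 6 with the family of all nonempty subsets of $I$. $\square$

## 6. The Uncapacitated Facility Location polytope

Without the tree, a facet involves far fewer customers when $n$ is large.

### 6.1. An upper bound

**Lemma 7** ([5]). *A family of subsets of an $n$-element set with no chain of three distinct members has at most $\binom{n+1}{\lceil n/2\rceil}$ members. This number is the sum of the two largest binomial coefficients of order $n$.*

**Theorem 6.** *Every facet of $\mathcal U$ involves at most $\binom{n+1}{\lceil n/2\rceil}-n$ customers.*

*Proof.* The bound is clear for (2), so by Theorem 1 we may assume that $\delta$ is admissible. It suffices to bound $|\mathcal W|$. By (6), the slack of the facet inequality has the form (11), with a coefficient vector $c^*$ such that $c^*_A>0$ for all $A\in\mathcal W$.

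For $X\subsetneq I$, let $\chi(X)$ be the vector with entries $[A\subseteq X]$, where $A$ runs over the empty set, the singletons and $\mathcal W$. A greedy plan with closed set $X$ has slack $p(X)=c^*\cdot\chi(X)\ge0$. Let $\mathcal Z=\{X\subsetneq I:p(X)=0\}$. The tight plans are exactly the greedy plans whose closed set lies in $\mathcal Z$.

The $1+n+|\mathcal W|$ functions appearing in (11) are linearly independent on $\mathcal U$. This follows from Lemma 1, because the level sets of each customer form a strict chain of nonempty proper subsets. A vector orthogonal to all $\chi(X)$ with $X\in\mathcal Z$ defines, through (11), a function that vanishes on the facet. By Lemma 2, that vector is a multiple of $c^*$. Therefore

$$\dim\operatorname{span}\{\chi(X):X\in\mathcal Z\}=n+|\mathcal W|.\tag{12}$$

Call $X\in\mathcal Z$ *reducible* if it contains some $X_0\in\mathcal Z$ with $|X\setminus X_0|\ge2$. In that case choose $i\in X\setminus X_0$, and put $X_1=X_0\cup\{i\}$ and $X_2=X\setminus\{i\}$. Since $X_1\cap X_2=X_0$ and $X_1\cup X_2=X$, the vector

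$$\Delta=\chi(X)+\chi(X_0)-\chi(X_1)-\chi(X_2)$$

is nonnegative and is supported on $\mathcal W$. Hence

$$0\le c^*\cdot\Delta=-p(X_1)-p(X_2)\le0.$$

It follows that $X_1,X_2\in\mathcal Z$ and $\Delta=0$. Thus $\chi(X)$ is a linear combination of the vectors of smaller members of $\mathcal Z$.

By induction, the space in (12) is spanned by the vectors of the members that are not reducible. These members contain no chain of three sets, since the largest set of such a chain would be reducible. Lemma 7 now gives $n+|\mathcal W|\le\binom{n+1}{\lceil n/2\rceil}$. $\square$

### 6.2. Two-layer inequalities

The proof of Theorem 6 suggests looking for an inequality that is tight for every closed set in the two middle layers of $2^I$.

Let $n\ge7$ and $k=\lceil n/2\rceil-1\ge3$. Partition $I$ into $H=\{i_1,\dots,i_{k+2}\}$ and $D=\{d_1,d_2,\dots\}$, and define a family $\mathcal B$ as follows.

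- If $n$ is even, then $|D|=k$, and $\mathcal B$ consists of
$$B_t=(D\setminus\{d_t,d_{t+1}\})\cup\{i_t\}\qquad(1\le t\le k-1).$$
- If $n$ is odd, then $|D|=k-1$, and $\mathcal B$ consists of
$$B_t=(D\setminus\{d_1\})\cup\{i_t\}\quad(t=1,2),\qquad B_t=(D\setminus\{d_2\})\cup\{i_t\}\quad(t=3,4),$$
together with $B_5=\{d_1,i_5,i_6\}$ when $k\ge4$.

Every $B\in\mathcal B$ has at most $k-1$ elements and meets both $H$ and $D$. The sets $B\cap H$ are pairwise disjoint. With $B$ ranging over $\mathcal B$ in the sums, define

$$w_A=\begin{cases}
|A\cap H| & \text{if } A\in\mathcal B,\\[2pt]
|A\cap H|-\sum_{B\subseteq A}|B\cap H| & \text{if } |A|=k,\\[2pt]
(k-1)|A\cap D|+\sum_{B\subseteq A}(k-|B|)\,|B\cap H| & \text{if } |A|=k+1,
\end{cases}$$

and $w_A=0$ for all other $A\subseteq I$. These weights are nonnegative. Let $\mathcal W=\{A:w_A>0\}$.

**Lemma 8.** *The $k$-element sets of weight zero are:*

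*(a) for even $n$, the set $D$ and the sets $B_t\cup\{d_t\}$ and $B_t\cup\{d_{t+1}\}$ with $1\le t\le k-1$;*

*(b) for odd $n$, the sets $D\cup\{i_t\}$ with $1\le t\le4$, the sets $B_1\cup B_2$ and $B_3\cup B_4$, and, if $k\ge4$, the sets $(D\setminus\{d\})\cup\{i_5,i_6\}$ with $d\in D\setminus\{d_1\}$.*

*Moreover, $|\mathcal W|=\binom{n+1}{\lceil n/2\rceil}-n$.*

*Proof.* A $k$-element set $A$ has weight zero if and only if each element of $A\cap H$ lies in a member of $\mathcal B$ contained in $A$.

For even $n$, the union of two members of $\mathcal B$ has at least $k+1$ elements. So $A$ contains at most one member, which gives (a).

For odd $n$, the set $A$ meets $H$ and must contain a member of $\mathcal B$. If it contains $B_t$ with $t\le4$, it has exactly one further element. That element either completes $D$ or completes the other member in the pair $B_1,B_2$ or $B_3,B_4$. If $A$ contains only $B_5$, then $A\cap H=\{i_5,i_6\}$. This gives (b).

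In each case the list has $|D|+|\mathcal B|$ sets. A $(k+1)$-element set has weight zero exactly when it lies in $H$, and there are $|H|$ such sets. Therefore

$$|\mathcal W|=|\mathcal B|+\binom nk-(|D|+|\mathcal B|)+\binom n{k+1}-|H|=\binom{n+1}{k+1}-n.\qquad\square$$

**Theorem 7.** *Let $n\ge7$, and let $A\mapsto j(A)$ be an injective mapping from $\mathcal W$ to $J$. The inequality*

$$(k^2-1)\,z(I)+z(H)+\sum_{A\in\mathcal W}w_A\,a_{j(A)}(I\setminus A)\ \ge\ (k^2-1)(n-k)+k+2\tag{13}$$

*is valid for $\mathcal U$. It is tight at every greedy plan with $k$ or $k+1$ closed facilities.*

*Proof.* The slack at a plan with closed set $X$ is at least

$$p(X)=(k^2-1)(k-|X|)-|X\cap H|+\sum_{A\subseteq X}w_A,$$

with equality for greedy plans. If $|X|=k$, the definition of $w_X$ gives $p(X)=0$.

If $|X|=k+1$, the weights of the $k$-element subsets of $X$ add up to

$$k|X\cap H|-\sum_{B\subseteq X}(k+1-|B|)\,|B\cap H|.$$

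The terms involving $\mathcal B$ then cancel in $p(X)$, and

$$p(X)=-(k^2-1)+(k-1)|X\cap H|+(k-1)|X\cap D|=0.$$

Since the weights are nonnegative, the increment $p(X\cup\{i\})-p(X)$ is nondecreasing in $X\subseteq I\setminus\{i\}$. It is zero whenever $|X|=k$. Hence it is nonpositive for $|X|\le k$ and nonnegative for $|X|\ge k$. Every set lies on a chain through a $k$-element set, so $p\ge0$ everywhere. $\square$

**Theorem 8.** *Let $n\ge7$ and $m\ge\binom{n+1}{\lceil n/2\rceil}-n$. Then (13) induces a facet of $\mathcal U$ that involves exactly $\binom{n+1}{\lceil n/2\rceil}-n$ customers.*

*Proof.* Lemma 8 shows that the injective mapping exists and gives the number of customers. The induced face is nonempty by Theorem 7 and proper by Lemma 1. Let $f$ be an affine function that vanishes on it. We determine $f$ in four steps.

**T8a.** *The function $f$ has the form (11).*

Suppose that $a_{ij}$ and $a_{i'j}$ have the same coefficient in (13). Choose a $(k+1)$-element set $X$ that avoids $i$ and $i'$. If $j=j(A)$ and $i,i'\notin A$, choose it to contain $A$. This is possible because $|A|\le k+1\le n-2$. There are two greedy plans with closed set $X$ that differ only in whether $i$ or $i'$ serves $j$. Both are tight, so $a_{ij}$ and $a_{i'j}$ have the same coefficient in $f$. By (1), this gives (11).

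The slack of (13) also has the form (11), with constant term $k(k^2-1)\ne0$. After subtracting a multiple of it, we may assume that $c_\emptyset=0$. It remains to show that all coefficients vanish. Write $\rho_i=-c_{\{i\}}$. By Theorem 7,

$$\rho(X)=\sum_{A\in\mathcal W,\ A\subseteq X}c_A\qquad\text{whenever } |X|\in\{k,k+1\}.\tag{14}$$

**T8b.** *$\rho_i=0$ for all $i\in H$.*

The members of $\mathcal W$ inside $H$ are exactly its $k$-element subsets, and (14) gives $c_A=\rho(A)$ for each of them. For a $(k+1)$-element set $X\subseteq H$, equation (14) thus reads $\rho(X)=k\rho(X)$, so $\rho(X)=0$. It follows that $\rho_i=\rho(H)$ for all $i\in H$. Summing over $H$ gives $\rho(H)=0$.

**T8c.** *$\rho_d=0$ for all $d\in D$, and $c_B=0$ for all $B\in\mathcal B$.*

Apply (14) to the sets listed in Lemma 8. For even $n$ we obtain

$$\rho(D)=0,\qquad c_{B_t}=\rho(D)-\rho_{d_t}=\rho(D)-\rho_{d_{t+1}}\quad(1\le t\le k-1).$$

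So $\rho$ is constant on $D$ with sum zero, and the claim follows.

For odd $n$, the sets $D\cup\{i_t\}$ give $c_{B_t}=\rho(D)$ for $t\le4$. The sets $B_1\cup B_2$ and $B_3\cup B_4$ then give

$$\rho(D)-\rho_{d_1}=2\rho(D)=\rho(D)-\rho_{d_2}.$$

If $k\ge4$, the remaining sets give $c_{B_5}=\rho(D)-\rho_d$ for all $d\in D\setminus\{d_1\}$. If $k=3$, then $D=\{d_1,d_2\}$. In both cases $\rho_d=-\rho(D)$ for every $d\in D$. Summing over $D$ gives $\rho(D)=0$, and the claim follows.

**T8d.** *$c_A=0$ for all other $A\in\mathcal W$.*

Apply (14) with $X=A$, first for $|A|=k$ and then for $|A|=k+1$.

The original function $f$ was therefore a multiple of the slack on $\mathcal U$. By Lemma 2, the face is a facet. $\square$

**Corollary 1.** *Let $n\ge7$, $m\ge2^n-n-2$ and $|K|\ge Cn$, with $C$ as in Theorem 5. The largest number of customers involved in a facet is $2^n-n-2$ for $\mathcal P$ and $\binom{n+1}{\lceil n/2\rceil}-n$ for $\mathcal U$. As $n\to\infty$, the ratio of these numbers is asymptotic to $\sqrt{\pi n/8}$.*

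## 7. Conclusions

A location form defines a facet of the UFL polytope when its optimal plans span a hyperplane. With enough intermediate nodes, the ConFL polytope has exactly one further source of nonzero location parts: the forms whose drop-optimal plans span the whole affine hull and whose facilities are all dispensable. In particular, every admissible integer matrix of assignment coefficients occurs. This yields the exact maximum number of customers in a facet. The two-layer inequalities settle the same question for UFL when $n\ge7$.

The results of Section 5 prescribe the location part, but they do not give the coefficients of the tree variables in closed form. They also leave open the maximum number of customers when $|K|$ is below the linear bound of Theorem 5, in particular when $K=\emptyset$.

## References

[1] L. J. Billera and A. Sarangarajan. All 0-1 polytopes are traveling salesman polytopes. *Combinatorica*, 16(2):175–188, 1996.

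[2] D. C. Cho, E. L. Johnson, M. W. Padberg, and M. R. Rao. On the uncapacitated plant location problem. I: Valid inequalities and facets. *Math. Oper. Res.*, 8(4):579–589, 1983.

[3] D. C. Cho, M. W. Padberg, and M. R. Rao. On the uncapacitated plant location problem. II: Facets and lifting theorems. *Math. Oper. Res.*, 8(4):590–612, 1983.

[4] G. Cornuéjols and J.-M. Thizy. Some facets of the simple plant location polytope. *Math. Programming*, 23(1):50–74, 1982.

[5] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51:898–902, 1945.

[6] L. Galli, A. N. Letchford, and S. J. Miller. New valid inequalities and facets for the simple plant location problem. *European J. Oper. Res.*, 269(3):824–833, 2018.

[7] M. Guignard. Fractional vertices, cuts and facets of the simple plant location problem. *Math. Programming Stud.*, 12:150–162, 1980.

[8] P. L. Hammer. Plant location: a pseudo-Boolean approach. *Israel J. Technology*, 6:330–332, 1968.

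[9] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO 2003*, volume 2729 of *LNCS*, pages 463–481. Springer, 2003.

[10] J. Lee. Volumes of the strong and weak relaxations of the uncapacitated facility-location polytope. arXiv:2609.25981, 2026.

[11] M. Leitner, I. Ljubić, J.-J. Salazar-González, and M. Sinnl. The connected facility location polytope. *Discrete Appl. Math.*, 234:151–167, 2018.

[12] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, New York, 1988.

[13] E. Trichina. Combinational logic design for AES SubByte transformation on masked data. Cryptology ePrint Archive, Report 2003/236, 2003.
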